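# Learning the Missing Rényi Term of Classifier-Free Guidance by Iterated Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier-free guidance (CFG) is meant to sample the data distribution tilted by a power $w>1$ of the classifier, but it does not. Moufad et al. showed that its denoiser lacks the gradient of a Rényi divergence, and asked for an efficient and stable training loss that accounts for this term. We give a loss and prove that iterating it converges on essentially arbitrary data. Each round runs the current sampler and solves one unweighted least-squares problem built from the two pretrained denoisers. Starting from CFG, $O(w^2\mathsf R+w\log(w/\varepsilon))$ rounds bring the output within $O(\varepsilon^2)$ of the tilted distribution in KL divergence. Here $\mathsf R$ is the Rényi divergence of order $2w$ between the conditional and unconditional laws, which is at most $\log(1/\rho)$ for a class of probability $\rho$. The bound does not involve the dimension, and the data may be discrete, multimodal or supported on a manifold. Regression errors do not accumulate: a loss of $\varepsilon^2\le 1/100$ from every noisy starting point, in every round, costs $10\varepsilon^2$ in total. The linear dependence on $\mathsf R$ is optimal for this iteration up to a logarithm.

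## 1 Introduction

Conditional diffusion models are usually sampled with classifier-free guidance [2], which extrapolates from the unconditional denoiser through the conditional one with a scale $w>1$. The common justification is that this samples the *tilted distribution* $\pi\propto q^wp^{1-w}$, where $q$ and $p$ are the conditional and unconditional laws. This justification is false [3, 4]. CFG can all but miss a mode that carries half the mass of $\pi$.

Moufad et al. [1] located the defect. The denoiser of $\pi$ equals the CFG denoiser plus the gradient of a Rényi divergence between two denoising posteriors. Their sampler avoids this term. It alternates noising and guided denoising below a tuned noise level, where the term is small for smooth densities. They close by asking for an efficient and stable loss that learns the term itself, so that guidance can act at all noise levels. The obvious candidate is to train on CFG trajectories reweighted by Feynman–Kac weights [5]. These weights can have exponentially large variance (Example 1).

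**Contributions.** We show that the Rényi term can be learned without weights. The loss (Proposition 1) is quadratic in the correction and has minimum zero. It requires no likelihoods, no classifier and no derivatives of the denoisers.

Our main result (Theorem 1) is a global guarantee for the resulting iteration. The number of rounds is linear in a Rényi divergence. The tolerance to regression error is a universal constant, and the errors of successive rounds do not add up. We assume only a finite second moment and a finite Rényi divergence. Proposition 2 gives a version in which errors are averaged over trajectories of the target. With exact regression, the regression targets have polynomial variance, and convergence is eventually doubly exponential if the Rényi term is bounded (Proposition 3). Proposition 4 gives a nearly matching lower bound on the number of rounds.

The iteration is an instance of Howard's policy iteration [11]. The existing rates for that method that we know of depend on smoothness bounds that diffusion models of singular data do not satisfy. We replace them with a martingale inequality (Lemma 2) that needs no smoothness.

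## 2 Background

**Diffusion models.** We index noise levels by $t=\sigma^{-2}\in[0,\infty)$, so generation runs forward in $t$ [7]. For a law $\mu$ on $\mathbb R^d$, let $\mathbb P^\mu$ be the law of the path $Y_t=tX+B_t$, where $X\sim\mu$ and $B$ is an independent Brownian motion. Then $Y_t/t$ is the data corrupted at level $\sigma$, and $X=\lim_t Y_t/t$. The denoiser $D^\mu_t$ is the posterior mean of $X$ given $Y_t$. Under $\mathbb P^\mu$,
$$dY_t=D^\mu_t\,dt+dW^\mu_t,\qquad Y_0=0,$$
with $W^\mu$ a Brownian motion. This is the usual reverse SDE. We write $\mathcal F_t$ for the filtration of $Y$, and $\mathbb E_t$ for expectation given $\mathcal F_t$.

**CFG and the Rényi term.** Let $q\ll p$ and $r=dq/dp$. Set
$$Z=\int r^w\,dp,\qquad \pi=r^wp/Z,\qquad \mathsf R_a(q\|p)=\tfrac1{a-1}\log\int r^a\,dp .$$
Throughout, we assume the following.

**(A1)** $p$ has a finite second moment, and $\mathsf R:=\mathsf R_{2w}(q\|p)<\infty$.

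If $q$ is $p$ conditioned on a label of probability $\rho$, then $r\le1/\rho$ and so $\mathsf R\le\log(1/\rho)$. Deterministic labels are allowed.

Write $\mathbb P^\star=\mathbb P^\pi$ and $W^\star=W^\pi$. With $\gamma_t=D^q_t-D^p_t$, the CFG denoiser is $D^{\rm cfg}_t=D^p_t+w\gamma_t$. Let $q_{0|t}$ and $p_{0|t}$ be the two posteriors of $X$ given $Y_t$, and define
$$U_t=(w-1)\,\mathsf R_w(q_{0|t}\|p_{0|t}),\qquad S=\sup_{t\ge0}U_t .$$
In these variables, [1, Proposition 1] says that the missing part of the denoiser is
$$b^\star_t:=D^\pi_t-D^{\rm cfg}_t=\nabla_yU_t .$$

**Corrected samplers.** A *correction* is a progressively measurable $\mathbb R^d$-valued process $b$ with $\int_0^t|b|^2<\infty$ almost surely for each $t$. It defines the sampler
$$dY_t=(D^{\rm cfg}_t+b_t)\,dt+dW^b_t .$$
Let $\Lambda^b$ be the stochastic exponential of $\int(b-b^\star)\cdot dW^\star$. We call $b$ *admissible* if $\Lambda^b$ is a uniformly integrable $\mathbb P^\star$-martingale and $\mathbb P^b:=\Lambda^b_\infty\mathbb P^\star$ has finite KL divergence from $\mathbb P^\star$. Then $\mathbb P^b$ is the law of the sampler. The error still to come at time $t$ is
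$$E^b_t=\tfrac12\,\mathbb E^b_t\int_t^\infty|b_s-b^\star_s|^2\,ds ,$$
and $E^b_0=\mathrm{KL}(\mathbb P^b\|\mathbb P^\star)$ [10].

The correction $b=0$ gives CFG. As in [5], its importance weight is
$$\frac{d\mathbb P^\star}{d\mathbb P^0}=\frac1Z\exp\int_0^\infty V_t\,dt,\qquad V_t=\tfrac12w(w-1)|\gamma_t|^2 .$$

**Example 1.** Fix $w$ and let $L$ be large. Let $p$ and $q$ be supported on $\{0,1\}$, with $p(\{1\})=e^{-wL/(w-1)}$ and $q(\{1\})=e^{-L}$. Then $S\le L+1$, $\mathsf R\le L/(w-1)$ and $\pi(\{1\})\ge1/2$. Yet CFG outputs $1$ with probability at most $2we^{-L}$. Its importance weight therefore has second moment at least $e^L/(8w)$. See Appendix A.5.

## 3 Learning the Rényi term

**A least-squares loss.** Run the sampler with an admissible correction $b$, and record its driving noise $W^b$. Define the *return*
$$G^b_t=\int_t^\infty\big(V_s-\tfrac12|b_s|^2\big)\,ds .$$
It involves only quantities that the sampler already computes.

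Let $\mathcal C_b$ be the set of corrections $f$ for which $\int f\cdot dW^b$ is a uniformly integrable $\mathbb P^b$-martingale. For $f\in\mathcal C_b$, the loss from time $t$ is
$$\mathcal L^b_t(f)=\operatorname{Var}^b\Big(G^b_t-\int_t^\infty f_s\cdot dW^b_s\ \Big|\ \mathcal F_t\Big).$$

**Proposition 1.** *For admissible $b$, the return is integrable and*
$$v^b_t:=\mathbb E^b_t\,G^b_t=U_t-E^b_t .$$
*There is a correction $b^+\in\mathcal C_b$ such that, for all $t$ and all $f\in\mathcal C_b$,*
$$\mathcal L^b_t(f)=\mathbb E^b_t\int_t^\infty|f_s-b^+_s|^2\,ds .$$

So the mean return is a lower bound on the Rényi term, and the slack is exactly the sampler's error. The regression is noiseless: the value of the loss is the squared distance to its minimizer. If $v^b$ is a smooth function of $(t,Y_t)$, then $b^+=\nabla_yv^b$, although we never use this. The minimizer $b^+$ is in general not $b^\star$, so we iterate.

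> **Algorithm 1.** Set $b_0=0$. For $k=0,1,\dots$:
> 1. Choose noisy starting points $(t,Y_t)$, for example by re-noising earlier outputs.
> 2. From each one, run the sampler with denoiser $D^{\rm cfg}+b_k$. Store the noise $W$ and the return $G$.
> 3. Fit a vector field $f$ and a scalar baseline $c$ by least squares on the residual $G-c(t,Y_t)-\int_t^\infty f_s\cdot dW_s$.
> 4. Set $b_{k+1}=f$.

We use the superscript $k$ for objects attached to $b_k$, and write $\mu_k$ for the law of the output $X$ under $\mathbb P^k$. By data processing, $\mathrm{KL}(\mu_k\|\pi)\le E^k_0$.

**Convergence and stability.**

**Theorem 1.** *Let $0\le\varepsilon\le1/10$ and $b_0=0$. Suppose that for each $k$, $b_{k+1}\in\mathcal C_{b_k}$ and $\mathcal L^k_t(b_{k+1})\le\varepsilon^2$ almost surely for every $t$. Then every $b_k$ is admissible, and*
$$\mathrm{KL}(\mu_k\|\pi)\le E^k_0\le\mathbb E^\star\log\big(1+e^{S-k/5}\big)+10\varepsilon^2\le 2w^2\exp\Big((w-1)\mathsf R-\frac{k}{10w}\Big)+10\varepsilon^2 .$$
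*The same bounds hold for $\mathbb E^\star|U_t-v^k_t|$, for every $t$.*

For $\varepsilon>0$ and a class of probability $\rho$, the error is thus at most $11\varepsilon^2$ once
$$k\ge10w\Big((w-1)\log\frac1\rho+\log\frac{2w^2}{\varepsilon^2}\Big).$$
There is no step size or noise threshold to tune. The allowed loss does not shrink with $d$, $w$, $\mathsf R$ or $k$. In Example 1, regressions of constant accuracy recover a mode that CFG reaches with probability $e^{-\Omega(L)}$.

Theorem 1 asks for accuracy from every starting point. The next result asks for it only along trajectories of the target. In exchange, the error is measured under the new sampler and is summed over rounds.

**Proposition 2.** *Let $b_0=0,b_1,b_2,\dots$ be any admissible corrections, and let*
$$\eta_j=\sup_t\ \mathbb E^{j+1}_t\int_t^\infty|b_{j+1}-b_j^+|^2\,ds .$$
*Then $E^k_0\le\mathbb E^\star\log(1+e^{S-k/4})+\sum_{j<k}\mathbb E^\star\eta_j$.*

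**Exact regression.** Without errors, more can be said.

**Proposition 3.** *Let $b_0=0$ and $b_{k+1}=b_k^+$.*

1. *For every $t$, $v^k_t$ increases to $U_t$ almost surely.*
2. *For every $k$, the standard deviation of $G^k_0$ under $\mathbb P^k$ is at most $13w^2(1+\mathsf R)$.*
3. *If $S\le L$ almost surely, then $E^k_0\le2^{\,1-2^{j}}$ for $k=\lceil L\rceil+j$ and all $j\ge0$.*

Part 2 should be compared with the exponential variance of the weights in Example 1. If the classifier takes values in $[g_-,g_+]$, part 3 applies with $L=(w-1)\log(g_+/g_-)$.

**Sharpness.**

**Proposition 4.** *In Example 1, with $w$ fixed and $L$ large enough:*

1. *The exact iterates satisfy $\|\mu_k-\pi\|_{\rm TV}\ge1/3$ for all $k\le L/(2\log L)$.*
2. *$\mathcal L^0_0(0)\le4wL(L+1)e^{-L}$.*

Part 1 shows that the linear dependence on $\mathsf R$ and on $L$ is optimal up to a logarithm. Since $Z\le2$ in this example, it also shows that $\mathsf R$ cannot be replaced by $\mathsf R_w(q\|p)$. Part 2 shows that starting points other than $t=0$ are necessary. The constant sequence $b_k=0$ has exponentially small loss from $t=0$ and never improves.

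**Idea of the proof.** Under the updated sampler, the old error process $E$ drifts downward at half the rate of its quadratic variation. The new error is half the expected total of that quadratic variation. If $E$ stays below a constant $M$, a further downward push is needed to keep it there, and the expected push is the improvement. This gives the new bound $M-1+e^{-M}$.

The Rényi term is usually unbounded, so we replace $M$ by a $\mathbb P^\star$-martingale $m$. We prove that the new error is at most $\phi(m)$, where
$$\phi(m)=m-\tfrac14(1-e^{-m}).$$
Since $\phi$ is convex, $\phi(m)$ is again dominated by a martingale, and the argument can be repeated.

## 4 Related works

**Sampling the tilted distribution.** Predictor–corrector schemes [3], weighted particles [5] and Gibbs-like refinement [1] act at inference time. The potential $V$ appears in [5], and Jiang and Ma [6] use it to describe the law of deterministic CFG. We use it as an additive regression target and never exponentiate it.

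**Training on a tilt.** Recent methods regress with importance weights, either at once [15] or in increments [16]. Adjoint matching [14] avoids weights but differentiates the reward and the drift. Learning a martingale integrand by minimizing a variance is a known technique [12]. Our loss is also the log-variance loss of [13] with the term $\frac12\int|f-b|^2$ removed from the residual, which makes it quadratic. The new ingredient here is the global analysis.

**Policy iteration.** Kerimkulov, Šiška and Szpruch [17] proved exponential convergence and stability for controlled diffusions under boundedness and Lipschitz conditions. Ma, Wang and Zhang [18] obtained the rate $C\eta^{2^k}$ for entropy-regularized problems with bounded controls and $C_b^2$ coefficients. Their constants depend on the dimension, the horizon and the coefficient bounds. Han, Razaviyayn and Xu [20] obtain a linear rate for discrete-time fine-tuning under smoothness and sufficiently strong regularization. Possamaï and Tangpi [19] treat non-Markovian problems with a different iteration. Bai et al. [21] study a Newton flow on diffusion laws and its implicit discretization.

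Our problem has unbounded controls, an unbounded value and an infinite horizon, and our update is explicit and undamped. To our knowledge, no earlier bound for this update depends only on the distribution of the maximal initial value gap. Lemma 2 uses nothing specific to guidance. Its proof follows Burkholder's method of special functions [22].

## 5 Conclusion

The Rényi term missing from CFG can be learned by a short sequence of unweighted regressions. The length of the sequence is governed by how informative the condition is, and the geometry of the data plays no role.

**Limitations.** We bound the number of regressions, the size of their targets and the accuracy they need. We do not bound the cost of fitting a given network to that accuracy, so this is not a polynomial-time sampling guarantee. The analysis assumes exact pretrained denoisers and continuous time, and we report no experiments. Choosing starting points that provably give the required accuracy remains open.

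## References

[1] B. Moufad, Y. Janati, A. Durmus, A. Ghorbel, E. Moulines, J. Olsson. Conditional diffusion models with classifier-free Gibbs-like guidance. arXiv:2505.21101.

[2] J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598.

[3] A. Bradley, P. Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.

[4] M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.

[5] M. Skreta et al. Feynman–Kac correctors in diffusion: annealing, guidance, and product of experts. arXiv:2503.02819.

[6] E. Jiang, Z. Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725.

[7] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

[8] M. Fujisaki, G. Kallianpur, H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.* 9, 1972.

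[9] J. Jacod, A. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[10] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

[11] R. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[12] M. Sabate Vidales, D. Šiška, Ł. Szpruch. Unbiased deep solvers for linear parametric PDEs. arXiv:1810.05094.

[13] N. Nüsken, L. Richter. Solving high-dimensional Hamilton–Jacobi–Bellman PDEs using neural networks. arXiv:2005.05409.

[14] C. Domingo-Enrich, M. Drozdzal, B. Karrer, R. T. Q. Chen. Adjoint matching. arXiv:2409.08861.

[15] M. Bobrin, M. Zhdanov, D. Dylov. Fenchel tilting: weighted correction for efficient finetuning of generative models. arXiv:2609.40030.

[16] Y. Qian, Y. Ouyang, Z. Wan, H. Zha. Iterative exact discrete guidance for energy-based sampling. arXiv:2609.37043.

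[17] B. Kerimkulov, D. Šiška, Ł. Szpruch. Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. arXiv:1812.07846.

[18] J. Ma, G. Wang, J. Zhang. Convergence analysis for entropy-regularized control problems: a probabilistic approach. arXiv:2406.10959.

[19] D. Possamaï, L. Tangpi. A policy iteration algorithm for non-Markovian control problems. arXiv:2409.04037.

[20] Y. Han, M. Razaviyayn, R. Xu. Stochastic control for fine-tuning diffusion models: optimality, regularity, and convergence. arXiv:2412.18164.

[21] Y. Bai, L.-P. Chaintron, Z. Ren, S. Wang. Convex geometry of diffusion laws and gradient flows for stochastic control. arXiv:2610.03487.

[22] A. Osękowski. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.

## A Proofs

### A.1 Preliminaries

We use the usual augmentation of the filtration under $\mathbb P^p$, and three standard facts.

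- Since $p$ has a finite second moment, every $\mathbb P^p$-local martingale is a constant plus a stochastic integral against $W^p$ [8].
- This representation property passes to absolutely continuous measures, with the Brownian motion given by Girsanov's theorem [9, Theorem III.5.24].
- The entropy inequality $\mathbb E_{\mathbb Q}A\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^A$ holds for $A\ge0$, also conditionally.

Let $r_t$, $H_t$ and $J_t$ be the $\mathbb P^p$-conditional expectations of $r(X)$, $r(X)^w$ and $r(X)^{2w}$ given $\mathcal F_t$. They are continuous martingales. By Bayes' formula they are positive, and for $t>0$ they are smooth functions of $(t,Y_t)$. Itô's formula gives
$$dr_t=r_t\,\gamma_t\cdot dW^p_t,\qquad dH_t=H_t\,(w\gamma_t+b^\star_t)\cdot dW^p_t .$$
On $\mathcal F_t$, the measures $\mathbb P^q$ and $\mathbb P^\star$ have densities $r_t$ and $H_t/Z$ with respect to $\mathbb P^p$. Hence $\mathbb P^p$, $\mathbb P^q$, $\mathbb P^\star$ and all admissible $\mathbb P^b$ are equivalent on each $\mathcal F_t$ with $t<\infty$.

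Since $dq_{0|t}/dp_{0|t}=r/r_t$, we have $U_t=\log(H_t/r_t^w)\ge0$. In particular $U_0=\log Z\in[0,(w-1)\mathsf R]$. Also $U_t\to0$ almost surely under $\mathbb P^\star$, because $r(X)>0$ there. Substituting $dW^p=dW^\star+(w\gamma+b^\star)dt$ gives
$$dU=b^\star\cdot dW^\star+\tfrac12|b^\star|^2dt-V\,dt. \tag{A.1}$$
Thus $\Lambda^0_t=Z\exp(-U_t-\int_0^tV)$, which yields the weight formula of Section 2.

**Lemma 1.**

1. *For $s\ge0$, $\mathbb P^\star(S\ge s)\le\exp\big(w\mathsf R-\frac{s}{2(w-1)}\big)$.*
2. *For admissible $b$, $\mathbb E^b\int_0^\infty|\gamma|^2<\infty$ and $\mathbb E^b\int_0^\infty|b^\star|^2\le64w^2E^b_0+32w^3\mathsf R$.*

*Proof.* (1) Hölder's inequality gives $H_t^{2w-1}\le r_t^wJ_t^{w-1}$. Equivalently,
$$e^{U_t/(2w-2)}\le N_t:=J_t^{1/2}/H_t .$$
As $J^{1/2}$ is a $\mathbb P^p$-supermartingale, $N$ is a $\mathbb P^\star$-supermartingale. Moreover $N_0\le J_0^{1/2}\le e^{w\mathsf R}$. Apply the maximal inequality.

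(2) For $\mu\in\{p,q\}$, let $\beta^\mu=D^\pi-D^\mu$ and $A^\mu_t=\int_0^t|\beta^\mu|^2$. Let $Q_t$ be the density of $\mathbb P^\star$ with respect to $\mathbb P^\mu$ on $\mathcal F_t$. Then
$$\log Q_t=\int_0^t\beta^\mu\cdot dW^\star+\tfrac12A^\mu_t,\qquad \mathbb E^\star Q_t\le\int\Big(\frac{d\pi}{d\mu}\Big)^2d\mu\le J_0 .$$
The process $Q^{-1/2}e^{A^\mu/8}$ is a stochastic exponential under $\mathbb P^\star$, so its mean is at most $1$. By Cauchy–Schwarz,
$$\mathbb E^\star e^{A^\mu_t/16}\le(\mathbb E^\star Q_t^{1/2})^{1/2}\le J_0^{1/4}\le e^{w\mathsf R/2}.$$
With $A=A^p_\infty+A^q_\infty$, it follows that $\mathbb E^\star e^{A/32}\le e^{w\mathsf R/2}$. The entropy inequality gives $\mathbb E^bA\le32E^b_0+16w\mathsf R$. Finally, $\gamma=\beta^p-\beta^q$ and $b^\star=w\beta^q-(w-1)\beta^p$. Hence $\int|\gamma|^2\le2A$ and $\int|b^\star|^2\le2w^2A$. ∎

### A.2 The loss

*Proof of Proposition 1.* Let $a=b-b^\star$. By Lemma 1, the integrals $\int|\gamma|^2$, $\int|b^\star|^2$ and $\int|b|^2$ have finite mean under $\mathbb P^b$. So the return is integrable.

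Substitute $dW^\star=dW^b+a\,dt$ in (A.1) and use $U_\infty=0$. This gives
$$G^b_t=U_t+\int_t^\infty b^\star\cdot dW^b-\tfrac12\int_t^\infty|a|^2 . \tag{A.2}$$
The uniformly integrable martingale $E^b_t+\frac12\int_0^t|a|^2$ can be written as $E^b_0+\int_0^tz\cdot dW^b$. Set $b^+=b^\star-z$. Then $b^+\in\mathcal C_b$, and
$$G^b_t=U_t-E^b_t+\int_t^\infty b^+\cdot dW^b .$$
The formula for $v^b$ follows by taking conditional expectations. The formula for the loss is Itô's isometry, which holds with values in $[0,\infty]$ for uniformly integrable martingales. ∎

The same representation shows that $E=E^b$ satisfies
$$dE=z\cdot dW^\star+\tfrac12|z|^2dt-dK, \tag{A.3}$$
with $dK=\frac12|z+a|^2dt=\frac12|b-b^+|^2dt$. By (A.1), $E=U$ also satisfies (A.3), with $z=b^\star$ and $dK=V\,dt$. The correction $b^\star-z$ is $b^+$ in the first case and $0$ in the second.

### A.3 One round

**Lemma 2.** *Let $E\ge0$ be a continuous adapted process satisfying (A.3), with $K$ continuous, nondecreasing and $K_0=0$. Let $m$ be a $\mathbb P^\star$-martingale with $E\le m$. Let $b'=b^\star-z+\xi$ for a correction $\xi$.*

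*(a) If $\xi=0$, then $b'$ is admissible, $\Lambda^{b'}\le e^{E_0}$ and $E^{b'}\le E$. If moreover $E\le M$ for a constant $M$, then $E^{b'}\le M-1+e^{-M}$.*

*(b) If $b'$ is admissible, then $E^{b'}_t\le\phi(m_t)+\mathbb E^{b'}_t\int_t^\infty|\xi|^2$.*

*(c) Suppose that $E=E^b$ for an admissible $b$, and that $\mathbb E^b_t\int_t^\infty|\xi|^2\le\varepsilon^2\le1/100$ for all $t$. Then $b'$ is admissible and $E^{b'}\le\phi(m)+2\varepsilon^2$.*

*Proof.* Put $a'=\xi-z$ and $W'=W^\star-\int a'\,dt$. Write $dm=h\cdot dW^\star$. Let $\tau_n$ be the minimum of $n$ and the first time at which
$$E+m+K+\int_0^\cdot(|z|^2+|\xi|^2+|h|^2)$$
is at least $n$. Let $\mathbb P'_n=\Lambda^{b'}_{\tau_n}\mathbb P^\star$. Under $\mathbb P'_n$, the process $W'$ is a Brownian motion up to $\tau_n$, and the stochastic integrals below are martingales when stopped at $\tau_n$. If $b'$ is admissible, then $\mathbb P'_n$ agrees with $\mathbb P^{b'}$ on $\mathcal F_{\tau_n}$.

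Completing the square in (A.3) gives
$$dE+\tfrac12|a'|^2dt=z\cdot dW'+\tfrac12|\xi|^2dt-dK . \tag{A.4}$$

*Part (a).* By (A.3), $\Lambda^{b'}_t=\exp(E_0-E_t-K_t)\le e^{E_0}$. So $b'$ is admissible. By (A.4), $E+\frac12\int|a'|^2$ is a nonnegative local supermartingale under $\mathbb P^{b'}$. Hence $E^{b'}\le E$.

Now suppose $E\le M$, and let $F=e^{E-M}\le1$. Then $dF=Fz\cdot dW'-F\,dK$, and $E-F+e^{-M}\ge0$. So $E-F+e^{-M}+\frac12\int|a'|^2$ is also a nonnegative local supermartingale. Therefore
$$E^{b'}\le E-e^{E-M}+e^{-M}\le M-1+e^{-M}.$$

*A localized inequality.* Fix $t$. Let $\mathsf A_n$, $\mathsf K_n$ and $\mathsf X_n$ be the $\mathbb P'_n$-conditional expectations, given $\mathcal F_t$, of $\frac12\int|a'|^2$, $\int dK$ and $\int|\xi|^2$. Each integral is taken over $[t\wedge\tau_n,\tau_n]$. We claim that
$$\mathsf A_n+\tfrac1{16}\mathsf K_n\le\phi(m_t)+\mathsf X_n . \tag{A.5}$$
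This is trivial on $\{t>\tau_n\}$, so we work on $\{t\le\tau_n\}$.

Fix $\nu\ge0$, and define
$$\ell=e^{-\nu}(1+\nu-m),\qquad c=(1+\nu)e^{-\nu}\le1,\qquad F=e^E\ell .$$
As a function of $m$, $\ell$ is the tangent to $e^{-m}$ at $\nu$. So $\ell\le e^{-m}$ and $F\le1$. Since $m\ge0$, also $F\le ce^E$.

With $\zeta=e^E(\ell z-e^{-\nu}h)$, Itô's formula gives
$$dF=\zeta\cdot(dW^\star+z\,dt)-F\,dK=\zeta\cdot dW'+\zeta\cdot\xi\,dt-F\,dK .$$
The function $x\mapsto\frac12x_+^2$ has a Lipschitz derivative, so Itô's formula applies to it. The finite-variation part of $\frac12F_+^2$ is
$$\big(F_+\,\zeta\cdot\xi+\tfrac12\mathbf 1_{F>0}|\zeta|^2\big)dt-F_+^2\,dK\ \ge\ -\tfrac12|\xi|^2dt-dK . \tag{A.6}$$

Let $\theta=15/16$ and
$$\Phi=E-\tfrac\theta2F_+^2+\tfrac\theta2c^2 .$$
The map $y\mapsto\frac12\min(1,ce^y)^2$ is $1$-Lipschitz and equals $c^2/2$ at $0$. Hence $\Phi\ge0$. By (A.4) and (A.6), the process
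$$\Phi+\tfrac12\int|a'|^2+\tfrac1{16}K-\int|\xi|^2,$$
stopped at $\tau_n$, is a $\mathbb P'_n$-supermartingale. It follows that $\mathsf A_n+\frac1{16}\mathsf K_n\le\Phi_t+\mathsf X_n$.

The map $y\mapsto y-\frac\theta2(e^y\ell_t)_+^2$ is nondecreasing for $y\le m_t$. So
$$\Phi_t\le m_t-\tfrac\theta2\big(e^{m_t-\nu}(1+\nu-m_t)\big)_+^2+\tfrac\theta2(1+\nu)^2e^{-2\nu}.$$
The resulting bound on $\mathsf A_n+\frac1{16}\mathsf K_n$ holds almost surely for all rational $\nu\ge0$, hence for all $\nu\ge0$ by continuity. Choose $\nu=m_t+1$ and use $(2+m)^2\le4e^m$. The right side is then at most $m_t-2\theta e^{-2}(1-e^{-m_t})$. Since $2\theta e^{-2}>1/4$, this proves (A.5).

*Part (b).* Let $n\to\infty$ in (A.5) and use monotone convergence.

*Part (c).* The case $\varepsilon=0$ follows from (a) and (b), so let $\varepsilon>0$. Expanding powers into ordered integrals and conditioning successively gives
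$$\mathbb E^b_t\Big(\int_t^\infty|\xi|^2\Big)^j\le j!\,\varepsilon^{2j},\qquad\text{so}\qquad \mathbb E^b_t\exp\Big(\frac1{2\varepsilon^2}\int_t^\infty|\xi|^2\Big)\le2 .$$
Next, $\frac12|b'-b|^2\le|b^+-b|^2+|\xi|^2$. So the conditional KL divergence of $\mathbb P'_n$ from $\mathbb P^b$ on $[t\wedge\tau_n,\tau_n]$ is at most $2\mathsf K_n+\mathsf X_n$. The entropy inequality yields
$$\mathsf X_n\le2\varepsilon^2(\log2+2\mathsf K_n+\mathsf X_n).$$
All terms are finite and $\varepsilon^2\le1/100$. Rearranging gives $\mathsf X_n\le2\varepsilon^2+\frac1{16}\mathsf K_n$. By (A.5),
$$\mathsf A_n\le\phi(m_t)+2\varepsilon^2 .$$
At $t=0$, this bounds $\mathrm{KL}(\mathbb P'_n\|\mathbb P^\star)$ uniformly in $n$. The densities $\Lambda^{b'}_{\tau_n}$ are therefore uniformly integrable, and their limit has finite entropy. So $b'$ is admissible. Letting $n\to\infty$ completes the proof. ∎

### A.4 Convergence

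The function $\phi$ is nonnegative, increasing, convex and $1$-Lipschitz on $[0,\infty)$. With $u=1-e^{-m}$, convexity of the exponential gives $e^{-u/4}\le1-u+ue^{-1/4}$. Multiplying by $e^m$, we obtain
$$e^{\phi(m)}-1\le e^{-1/4}(e^m-1). \tag{A.7}$$

*Proof of Theorem 1.* By Lemma 1, $S$ is $\mathbb P^\star$-integrable. Lemma 2(a), applied to $E=U$, shows that $b_0=0$ is admissible and that $E^0_t\le U_t\le\mathbb E^\star_tS$.

Define $S_0=S$ and $S_{k+1}=\phi(S_k)+2\varepsilon^2$. We show by induction that $b_k$ is admissible and that $E^k_t\le\mathbb E^\star_tS_k$ for all $t$. Suppose this holds for $k$. By Proposition 1, $\xi=b_{k+1}-b_k^+$ satisfies the hypothesis of Lemma 2(c). Apply that lemma with $m_t=\mathbb E^\star_tS_k$, and then Jensen's inequality:
$$E^{k+1}_t\le\phi(\mathbb E^\star_tS_k)+2\varepsilon^2\le\mathbb E^\star_tS_{k+1}.$$

By (A.7), $x_k=e^{S_k}-1$ satisfies $x_{k+1}\le e^{-0.23}x_k+(e^{2\varepsilon^2}-1)$. Hence
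$$x_k\le e^{S-k/5}+\frac{e^{2\varepsilon^2}-1}{1-e^{-0.23}}\le e^{S-k/5}+10\varepsilon^2 .$$
So $S_k\le\log(1+e^{S-k/5})+10\varepsilon^2$. This proves the first bound for $E^k_0$. It also proves it for $\mathbb E^\star|U_t-v^k_t|=\mathbb E^\star E^k_t$.

By Lemma 1, $S$ is stochastically dominated by $2(w-1)(w\mathsf R+\Xi)$, where $\Xi$ is a standard exponential variable. Thus $\mathbb E^\star e^{S/(2w)}\le we^{(w-1)\mathsf R}$. The second bound follows from $\log(1+x)\le2w\,x^{1/(2w)}$. ∎

*Proof of Proposition 2.* We may assume that each $\eta_j$ is $\mathbb P^\star$-integrable. Repeat the induction with Lemma 2(b) and $S_{k+1}=\phi(S_k)+\eta_k$. The error term in Lemma 2(b) is $\mathcal F_t$-measurable and at most $\eta_k$, so it is at most $\mathbb E^\star_t\eta_k$. As $\phi$ is $1$-Lipschitz, $S_k\le\phi^{\circ k}(S)+\sum_{j<k}\eta_j$. Conclude with (A.7). ∎

*Proof of Proposition 3.* (1) Lemma 2(a) gives $U\ge E^0\ge E^1\ge\cdots$. Theorem 1 gives $\mathbb E^\star E^k_t\to0$.

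(2) By Lemma 2(a), $\mathbb P^k\le Z\,\mathbb P^\star\le e^{w\mathsf R}\,\mathbb P^\star$. Lemma 1 then gives
$$\|S\|_{L^2(\mathbb P^k)}\le2w(2w\mathsf R+\sqrt2),\qquad \mathbb E^k\int_0^\infty|b^\star|^2\le96w^3\mathsf R .$$
Let $C_t=\frac12\int_0^t|b_k-b^\star|^2$. Since $\mathbb E^k_t[C_\infty-C_t]=E^k_t\le S$,
$$\mathbb E^kC_\infty^2=2\,\mathbb E^k\int_0^\infty(C_\infty-C_t)\,dC_t\le2\,\mathbb E^k[S\,C_\infty]. \tag{A.8}$$
The same inequality holds for $C\wedge n$. Applying Cauchy–Schwarz to it and letting $n\to\infty$ gives $\|C_\infty\|_2\le2\|S\|_2$. By (A.2),
$$\|G^k_0-\log Z\|_2\le10w^{3/2}\sqrt{\mathsf R}+8w^2\mathsf R+6w\le13w^2(1+\mathsf R).$$

(3) Let $M_0=L$ and $M_{k+1}=M_k-1+e^{-M_k}$. By Lemma 2(a), $E^k\le M_k$.

Suppose that $M_n\ge1$ for $n=\lceil L\rceil$. Then each earlier step decreases $M_k$ by at least $1-1/e$, so
$$\sum_{k<n}e^{-M_k}\le\frac{e^{-1}}{1-e^{-(1-1/e)}}<1 .$$
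Hence $M_n<L-n+1\le1$, a contradiction. So $M_n<1$, and the claim follows from $M_{k+1}\le M_k^2/2$. ∎

### A.5 The two-point example

*Details for Example 1.* We have $r(1)=e^{L/(w-1)}$ and $1-e^{-L}\le r(0)\le1$. So $\mathsf R\le L/(w-1)$. The bound $H_t\le r(1)^{w-1}r_t$ gives
$$U_t\le(w-1)\log\frac{r(1)}{r(0)}\le M:=L+1$$
for large $L$. Since $p(\{1\})r(1)^w=1$, we have $Z\le2$ and $\pi(\{1\})=1/Z\ge1/2$.

Under $\mathbb P^0$,
$$d\log r_t=\gamma\cdot dW^0+(w-\tfrac12)|\gamma|^2dt . \tag{A.9}$$
So $r_t^{1-2w}$ is a bounded $\mathbb P^0$-martingale. For large $L$, this gives
$$\mu_0(\{1\})=\frac{r(0)^{1-2w}-1}{r(0)^{1-2w}-r(1)^{1-2w}}\le2we^{-L}.$$
By Cauchy–Schwarz, the second moment of the weight is at least $\pi(\{1\})^2/\mu_0(\{1\})\ge e^L/(8w)$.

*Proof of Proposition 4.* Set $v^{-1}=0$, $\Delta^k=v^k-v^{k-1}$ and $\delta_k=b_{k+1}-b_k$. We have $v^0\ge0$ because $V\ge0$. With Proposition 3, this gives $0\le\Delta^k\le U\le M$. In particular, $\Delta^k_t\to0$ as $t\to\infty$.

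Taking expectations in (A.9) gives
$$\Delta^0_0=\mathbb E^0\int_0^\infty V=\frac{w(w-1)}{2w-1}\,\mathbb E^0\log r(X)\le L\,\mu_0(\{1\})\le2wLe^{-L}.$$
The argument of (A.8), applied to $C_t=\int_0^tV$, gives $\mathbb E^0(G^0_0)^2\le2M\Delta^0_0$. This proves part 2.

For part 1, the proof of Proposition 1 gives $dv^k=b_{k+1}\cdot dW^k-(V-\frac12|b_k|^2)dt$. Subtracting consecutive equations, and using $dW^k=dW^{k+1}+\delta_k\,dt$, we obtain
$$d\Delta^0=\delta_0\cdot dW^0-V\,dt,\qquad d\Delta^{k+1}=\delta_{k+1}\cdot dW^{k+1}-\tfrac12|\delta_k|^2dt .$$
Hence $\Delta^{k+1}_t=\frac12\mathbb E^{k+1}_t\int_t^\infty|\delta_k|^2$. In particular, $\Delta^{k+1}_0=\mathrm{KL}(\mathbb P^{k+1}\|\mathbb P^k)$.

We claim that $\Delta^{k+1}_0\le8M\Delta^k_0$. This is clear if $\Delta^k_0\ge1/4$. Otherwise, let $\tau$ be the first time $\Delta^k$ reaches $1/4$, and let $\chi(y)=y-2y^2$. Under $\mathbb P^{k+1}$, the drift of $\Delta^k$ is at most $|\delta_k|^2$. On $[0,1/4]$ we have $0\le\chi'\le1$ and $\chi''=-4$. So before $\tau$, the drift of $\chi(\Delta^k)$ is at most $-|\delta_k|^2$. Since $\chi\ge0$ on this interval and $\chi(1/4)=1/8$,
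$$\mathbb E^{k+1}\int_0^\tau|\delta_k|^2+\tfrac18\,\mathbb P^{k+1}(\tau<\infty)\le\Delta^k_0 .$$
The claim follows because
$$\Delta^{k+1}_0\le\tfrac12\,\mathbb E^{k+1}\int_0^\tau|\delta_k|^2+M\,\mathbb P^{k+1}(\tau<\infty).$$

By Pinsker's inequality,
$$\|\mu_k-\mu_0\|_{\rm TV}\le\sum_{j=1}^k\sqrt{\Delta^j_0/2}\le k\sqrt{(8M)^k\,wLe^{-L}} .$$
The right side tends to $0$ as $L\to\infty$, uniformly over $k\le L/(2\log L)$. Since $\mu_0(\{1\})\to0$ and $\pi(\{1\})\ge1/2$, part 1 follows. ∎
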